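\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Gp}{G_{\mathrm{p}}}
\newcommand{\Ga}{G_{\mathrm{a}}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\FF}{\mathbb{F}}

\begin{document}

\begin{frontmatter}

\title{Min-max regret scheduling with interval due-dates, arbitrary processing times and polynomially bounded weights: ratio 2 is tight under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study single machine scheduling to minimize the maximum regret of the weighted number of late jobs, when each due-date is only known to lie in an interval. Drwal introduced this model for jobs of unit length, solved the case of equal weights, and tested heuristics for the weighted case. We ask how much of this can be carried over to known but arbitrary processing times. If the weights are polynomially bounded, then the nominal problem and the evaluation of maximum regret remain polynomial, and we give a polynomial time 2-approximation algorithm. Our main result is a matching lower bound. Under the Exponential Time Hypothesis (ETH), no polynomial time algorithm has a constant ratio below 2, even if all numbers in the input are polynomially bounded. For polynomially bounded weights and binary encoded times, ratio $2-2^{-(\log n)^{1-\gamma}}$ is impossible for every fixed $\gamma\in(0,1)$, unless NP has quasi-polynomial time algorithms. We also show that with arbitrary processing times the case of equal weights is NP-hard.
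\end{abstract}

\end{frontmatter}

\section{Introduction}

We study the problem of sequencing jobs on one machine when a fixed penalty is paid for every missed due-date, and the sequence has to be chosen before the due-dates are revealed. For each due-date the decision-maker knows an interval that contains it. The regret of a schedule is the penalty that could have been saved had the due-dates been known, and we look for a schedule whose largest possible regret is minimal.

This model was proposed by Drwal \cite{drwal} for jobs of unit length. It differs from the familiar problems with interval costs in that the worst-case scenario need not consist of interval endpoints. A job that completes inside its interval receives a due-date just before its completion time. Such a job is lost, but its position still matters, because it limits the due-date available to the schedule with which we are compared. The decision-maker can therefore use late jobs to obstruct the optimal solution.

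For unit lengths and equal weights, the best way of doing so can be found in polynomial time \cite{drwal}. For arbitrary weights, the experiments in \cite{drwal} show that fairly good schedules are obtained by ignoring this possibility and optimizing for the earliest due-dates. This rule is called the {\em lower bound (LB) heuristic}. No guarantee is proved for it there.

Neither the description of the worst-case scenario nor the LB heuristic depends on the jobs having equal lengths. It is thus natural to ask what can be achieved for arbitrary processing times, as long as the deterministic problem stays easy. We show that the LB heuristic has ratio 2 once the position of a single late job is optimized. We then show that, under standard complexity assumptions, no polynomial time algorithm has a better constant ratio. Obstruction can nearly halve the regret, but it is hard to tell whether it helps at all.

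\subsection{Related Work}

The closest work is \cite{drwal}. Besides the results mentioned above, it gives a mixed-integer program for weighted unit-length jobs, and conjectures that this case is NP-hard. A variant with interval processing times and a common due-date is considered in \cite{drwal-p}. We know of no published approximation guarantee or approximation lower bound for the regret of the weighted number of late jobs under interval due-dates.

More is known when due-date scenarios are listed explicitly. The min-max number of late jobs is then strongly NP-hard \cite{aissi}, and has no constant factor approximation even for unit-length jobs, unless $\mathrm{P}=\mathrm{NP}$ \cite{kz-risk}. These reductions rely on the dependence between the due-dates of different jobs. Intervals allow no such dependence, and for them the min-max problem is just the deterministic problem with the earliest due-dates.

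For linear problems with interval costs, a solution that is optimal for the mid-point scenario approximates the minimum regret within 2 \cite{kz-mid,conde}. If the nominal problem is NP-hard, then no ratio is attainable unless $\mathrm{P}=\mathrm{NP}$, since for degenerate intervals the optimal regret is zero. Lower bounds are therefore of interest when the nominal problem is polynomial. For such problems, Kasperski and Zieli\'nski \cite{kz-inapprox} recently excluded ratios below $4/3$ for assignment, assuming the Unique Games Conjecture, and below $1.0025$ for spanning trees, assuming $\mathrm{P}\neq\mathrm{NP}$. Our problem is not of the interval cost type, so neither these bounds nor the mid-point guarantee transfer to it.

Our reduction borrows three ideas from outside scheduling. The first is the classical use of a nondeterministic automaton that guesses an error in a proposed solution \cite{stockmeyer}. (Hardness of a distance between the languages of two automata, for asymptotic edit distance, is derived from universality in \cite{fisman}. We need Hamming distance and an almost maximal gap.) The second is the encoding of an assignment by its multilinear extension, checked one coordinate at a time \cite{lfkn,bfl}. The third is decoding in one pass with little memory, studied by Gupta and Zhang \cite{gz} and by Gupta, Guruswami and Singhal \cite{ggs}. In particular, the recursive decoding of a tensor code written in lexicographic order appears in \cite{ggs}. The decoders there are randomized. We need a deterministic one, but can afford a much longer code, and we prove this simple version in full.

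\subsection{Contribution of the Paper}

As in \cite{drwal}, the prefix \textsc{i-$d_j$ mmr} denotes the min-max regret version of a problem with interval due-dates. Let $n$ be the number of jobs and $Z^*$ the optimal maximum regret. We obtain the following results for \textsc{i-$d_j$ mmr} $1||\sum w_jU_j$.
\begin{enumerate}[1)]
\item The LB heuristic has maximum regret at most $2Z^*+\max_j w_j$, although its ratio is unbounded. A modification has ratio 2. It runs in polynomial time if the weights are polynomially bounded, or if the jobs have unit length (Section \ref{sec:alg}).
\item Under ETH, no polynomial time algorithm has a constant ratio below 2, even if all numbers are at most $n^5$ (Section \ref{sec:lower}).
\item Unless NP has quasi-polynomial time algorithms, ratio $2-2^{-(\log n)^{1-\gamma}}$ cannot be achieved in quasi-polynomial time for any fixed $\gamma\in(0,1)$. Here the weights are at most $n^5$, and times are encoded in binary (Section \ref{sec:lower}).
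\item The problem is NP-hard for unit weights and binary encoded times. Hence the exact algorithm of \cite{drwal} has no polynomial extension to arbitrary processing times, unless $\mathrm{P}=\mathrm{NP}$ (Section \ref{sec:unit}).
\end{enumerate}
All our lower bounds use jobs of different lengths. They limit extensions of the results of \cite{drwal}, and do not address its conjecture on unit-length jobs.

Section \ref{sec:form} contains the definitions and the formula for maximum regret. Sections \ref{sec:alg}--\ref{sec:unit} prove the results in the order above, and Section \ref{sec:concl} closes with two questions.

\section{Problem Formulation}\label{sec:form}

\subsection{Definition of Nominal Problem}

The main symbols are collected in Table \ref{tab:0}. Logarithms are to base 2.

In the problem $1||\sum w_jU_j$ we have a set $J$ of $n$ jobs. Job $j$ has a processing time (length) $p_j$ and a weight $w_j$, both positive integers, and a due-date $d_j$. We write $w(X)=\sum_{j\in X}w_j$, $W=w(J)$ and $P=\sum_{j\in J}p_j$. A schedule $\pi$ is an ordering of $J$, executed from time 0 without idle time, and $C(\pi,j)$ is the completion time of job $j$. The job is {\em on-time} if $C(\pi,j)\le d_j$, and {\em late} otherwise. The objective $F(\pi,d)$ is the total weight of late jobs.

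It will be convenient to work with the largest attainable weight of on-time jobs,
$$
V(d)=W-\min_\sigma F(\sigma,d).
$$
This value and an optimal schedule can be found with $O(nW)$ arithmetic operations \cite{lawler-moore}. For unit-length jobs the greedy algorithm needs $O(n^2)$ operations, whatever the weights. For any $X\subseteq J$ we have
\begin{equation}\label{eq:lip}
d_j\le d'_j \ \text{ for all } j\notin X \quad\Longrightarrow\quad V(d)\le V(d')+w(X),
\end{equation}
because a job outside $X$ that is on-time under $d$ is also on-time under $d'$.

\subsection{Definition of Uncertain Problem}

Each job now has an interval $[d_j^-,d_j^+]$ with positive integer endpoints. A {\em scenario} is a vector $d$ with $d^-\le d\le d^+$. Completion times are integers, so rounding a scenario down changes nothing, and we consider integer scenarios only. The {\em maximum regret} of $\pi$ and its optimal value are
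$$
Z(\pi)=\max_{d^-\le d\le d^+}\Big(F(\pi,d)-\min_\sigma F(\sigma,d)\Big),\qquad Z^*=\min_\pi Z(\pi).
$$
Following \cite{drwal}, we say that the {\em player} chooses $\pi$, and that the {\em adversary} replies with $d$ and $\sigma$. An algorithm has {\em ratio} $c$ if it always returns a schedule with $Z(\pi)\le cZ^*$.

\subsection{Computation of Maximum Regret}

For a schedule $\pi$, let
$$
E(\pi)=\{j: C(\pi,j)\le d_j^-\},\qquad M(\pi)=\{j: d_j^-<C(\pi,j)\le d_j^+\}.
$$
The jobs of $E(\pi)$ are on-time in every scenario, and those outside $E(\pi)\cup M(\pi)$ in none. Define the scenario $d^\pi$ by
$$
d_j^\pi=\begin{cases} C(\pi,j)-1, & j\in M(\pi),\\ d_j^+, & j\notin M(\pi).\end{cases}
$$
For unit-length jobs this is the worst-case scenario of \cite[Section 2.3]{drwal}. It remains the worst case in general.

\begin{lemma}\label{lem:regret}
Every schedule $\pi$ satisfies $Z(\pi)=V(d^\pi)-w(E(\pi))$.
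\end{lemma}

{\em Proof.}
Under $d^\pi$ the set of on-time jobs of $\pi$ is $E(\pi)$, so the right-hand side is the regret in this scenario. Take any scenario $d$, and let $X$ be the set of jobs of $M(\pi)$ that are on-time in $\pi$ under $d$. Then $d_j\le d_j^\pi$ for all $j\notin X$. By \eqref{eq:lip}, the regret $V(d)-w(E(\pi))-w(X)$ is at most $V(d^\pi)-w(E(\pi))$.
\qed

\bigskip

Thus $Z(\pi)$ is computable in polynomial time when the weights are polynomially bounded.

\section{Approximation Algorithm}\label{sec:alg}

We first observe that the player cannot place much weight inside the intervals without incurring regret.

\begin{lemma}\label{lem:shift}
If $u$ is the first job of $M(\pi)$ in $\pi$, then $w(M(\pi)\setminus\{u\})\le Z(\pi)$.
\end{lemma}

{\em Proof.}
Move $u$ to the end of $\pi$. No other job is delayed, and the remaining jobs of $M(\pi)$ complete at least one unit earlier. Hence $V(d^\pi)\ge w(E(\pi))+w(M(\pi)\setminus\{u\})$, and Lemma \ref{lem:regret} applies.
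\qed

\bigskip

Let $\pi^*$ be a schedule with $Z(\pi^*)=Z^*$, and write $E^*=E(\pi^*)$, $M^*=M(\pi^*)$. Let $\pi_{LB}$ be any optimal schedule for the scenario $d^-$.

\begin{corollary}\label{cor:lb}
$Z(\pi_{LB})\le Z^*+w(M^*)\le 2Z^*+\max_j w_j$.
\end{corollary}

{\em Proof.}
We have $w(E(\pi_{LB}))=V(d^-)\ge w(E^*)$. Lemma \ref{lem:regret} and \eqref{eq:lip} give
$$
Z(\pi_{LB})\le V(d^+)-w(E^*)\le V(d^{\pi^*})+w(M^*)-w(E^*)=Z^*+w(M^*).
$$
The second inequality follows from Lemma \ref{lem:shift}.
\qed

\bigskip

The additive term cannot be dropped. Take two unit-length jobs with weights $K$, $K+1$ and intervals $[1,1]$, $[1,2]$. The LB heuristic starts with the heavier job and has maximum regret $K$, while the other order has maximum regret 1.

The additive term comes from the first job of $M^*$, so we guess this job. For $u\in J$ and an integer $t\in[p_u,P]$, consider the nominal instance in which $u$ has due-date $t$ and weight $W+1$, and every other job $j$ has due-date $d_j^-$ and weight $w_j$. Let $\pi_{u,t}$ be an optimal schedule for it. Job $u$ is on-time in $\pi_{u,t}$, and the other on-time jobs have total weight
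$$
h_u(t)=\max\{w(E(\pi)\setminus\{u\}) : C(\pi,u)\le t\}.
$$
This is a nondecreasing function of $t$.

\medskip

{\bf Algorithm B.}
\begin{enumerate}
\item Start a list of candidates with $\pi_{LB}$.
\item For each $u\in J$ and each $\omega=0,1,\ldots,h_u(P)$, find by binary search the least $t$ with $h_u(t)\ge\omega$, and add $\pi_{u,t}$ to the list.
\item Evaluate all candidates by Lemma \ref{lem:regret}, and return the best one.
\end{enumerate}

The algorithm uses $O(n^2W^2\log(P+1))$ arithmetic operations. For unit-length jobs we replace step 2 by adding all $n^2$ schedules $\pi_{u,t}$, which gives $O(n^4)$ operations for arbitrary weights.

\begin{theorem}\label{thm:alg}
Algorithm B has ratio 2 for \textsc{i-$d_j$ mmr} $1||\sum w_jU_j$.
\end{theorem}

{\em Proof.}
If $M^*=\emptyset$, then $\pi_{LB}$ is optimal by Corollary \ref{cor:lb}. Otherwise let $u$ be the first job of $M^*$ in $\pi^*$, and let $\pi$ be the candidate for $u$ and $\omega=w(E^*)$. Since $h_u(C(\pi^*,u))\ge\omega$, this candidate exists and satisfies
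$$
C(\pi,u)\le C(\pi^*,u)\le d_u^+,\qquad w(E(\pi)\setminus\{u\})\ge w(E^*).
$$
For $j\notin M^*$ we have $d_j^\pi\le d_j^+=d_j^{\pi^*}$. There are two cases.
\begin{enumerate}[(i)]
\item If $u\in M(\pi)$, then also $d_u^\pi\le d_u^{\pi^*}$, so $V(d^\pi)\le V(d^{\pi^*})+w(M^*\setminus\{u\})$.
\item If $u\in E(\pi)$, then $V(d^\pi)\le V(d^{\pi^*})+w(M^*)$ and $w(E(\pi))\ge w(E^*)+w_u$.
\end{enumerate}
In both cases $Z(\pi)\le Z^*+w(M^*\setminus\{u\})$, which is at most $2Z^*$ by Lemma \ref{lem:shift}.
\qed

\section{Lower Bound for Weighted Case}\label{sec:lower}

The reduction passes through a problem on words. A {\em word graph} $G$ of length $m$ is a directed graph whose vertices are divided into layers $1,\ldots,m$. Every arc leads from a layer to the next one, and every vertex is labelled with a letter. The {\em language} $\Lang(G)$ consists of the words spelled by the paths from layer 1 to layer $m$. For $0\le\theta\le1$, a word $x$ of length $m$ is {\em $\theta$-remote} from $G$ if it agrees with each word of $\Lang(G)$ in at most $\theta m$ positions.

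We construct a scheduling instance in which the player has to choose a word from one language, and the adversary a word from another. The regret is $2m$ if the adversary can copy the player's word, and it falls by at least one for each position in which the words differ. We then show that it is hard to decide whether every word can be copied, or some word is remote.

\subsection{From Word Graphs to Schedules}\label{sec:gadget}

Let $\Gp$ (the player's graph) and $\Ga$ (the adversary's graph) be disjoint word graphs of length $m$ over the alphabet $\{1,\ldots,q\}$, where $q\ge2$. Let them have $\nu$ vertices in total, and assume $\Lang(\Gp)\neq\emptyset$.

\medskip

{\bf The network.}
We build a network with levels $0,1,\ldots,L+1$, where $L=qm$. Level 0 holds only a source, and level $L+1$ only a sink. For $1\le i\le m$ and $1\le c\le q$, level $(i-1)q+c$ is denoted by $\langle i,c\rangle$ and belongs to {\em stage} $i$.

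Each vertex $g$ in layer $i$ of either graph is replaced by a directed path of nodes $(g,1),\ldots,(g,q)$, with $(g,c)$ on level $\langle i,c\rangle$. The node $(g,c)$ is {\em marked} if $c$ is the label of $g$. Each arc $g\to g'$ becomes the arc $(g,q)\to(g',1)$. We add an arc from the source to $(g,1)$ for every $g$ in layer 1, and from $(g,q)$ to the sink for every $g$ in layer $m$. Every arc, and every node except the source and the sink, belongs to the player or to the adversary according to the graph it comes from.

A {\em route} is a path from the source to the sink. It belongs wholly to one side and spells a word $x$ of that side's language. Its node on level $\langle i,c\rangle$ is marked exactly when $c=x_i$.

We divide the nodes on levels $1,\ldots,L$ into three types:
\begin{itemize}
\item {\em fast}: the player's unmarked nodes and the adversary's marked nodes;
\item {\em middle}: the player's marked nodes;
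\item {\em slow}: the adversary's unmarked nodes.
\end{itemize}
Number all nodes $0,1,\ldots,T$, where $T=q\nu+1$, level by level. Within a level put the fast nodes first, then the middle ones, and then the slow ones. We identify nodes with their numbers. Let $\alpha_\ell$ be the first node of level $\ell$, and let $\beta_\ell$ equal $\alpha_\ell$ plus the number of fast nodes on this level. A node $v$ of level $\ell$ is thus fast exactly when $v<\beta_\ell$.

\medskip

{\bf The jobs.}
There is one {\em light} job for each level $1,\ldots,L$, and one {\em heavy} job for each arc. Let $n$ be their total number. The light job $\ell$ of stage $i$ has length $2^{i-1}$ and weight 1. Let $S_\ell$ be the total length of the light jobs $1,\ldots,\ell$, with $S_0=0$, and put
$$
\Lambda=S_L+1,\qquad K=(n+2)m,\qquad H=K\,T(T+1)/2 .
$$
The light job $\ell$ has the interval
$$
[d_\ell^-,d_\ell^+]=[\Lambda\beta_\ell,\ \Lambda\alpha_{\ell+1}].
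$$
The heavy job of an arc $e=(u,v)$, with $u$ on level $\ell$, has
$$
p_e=\Lambda(v-u),\qquad d_e^+=\Lambda v+S_\ell,\qquad w_e=b_e+K\sum_{h=u}^{v-1}(T-h).
$$
The bonus $b_e$ is $m$ for the adversary's arcs leaving the source, and 0 for all other arcs. We put $d_e^-=d_e^+$ for the player's arcs, and $d_e^-=1$ for the adversary's arcs. We identify arcs with their jobs. A route of the player has weight $H$, and a route of the adversary has weight $H+m$.

Since $qm+(q-1)\nu\le n=O(q^2\nu^2)$, we have $q,m\le n$ and $T<2n$. Also $\Lambda\le q2^m$. Consequently,
\begin{equation}\label{eq:size}
w_j=O(n^4),\qquad p_j,\,d_j^+\le 2^{m+1}n^2\qquad\text{for every job } j .
\end{equation}
The instance can be written down in time polynomial in $q\nu$.

A route $0=v_0,v_1,\ldots,v_{L+1}=T$ has a {\em standard schedule}
$$
(v_0,v_1),\ 1,\ (v_1,v_2),\ 2,\ \ldots,\ L,\ (v_L,v_{L+1}),
$$
followed by the remaining heavy jobs. In it, each arc $e$ of the route completes exactly at $d_e^+$. The light job $\ell$ completes at $\Lambda v_\ell+S_\ell$, strictly between $\Lambda v_\ell$ and $\Lambda(v_\ell+1)$. It therefore always completes by $d_\ell^+$, and it completes by $d_\ell^-$ exactly when $v_\ell$ is fast.

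The first lemma shows that the weights force both sides to follow routes.

\begin{lemma}\label{lem:route}
Let $X$ be the set of on-time jobs of some schedule in some scenario. Then either $w(X)\le H-2m$, or the heavy jobs of $X$ are exactly the arcs of a route, processed in the order of that route.
\end{lemma}

{\em Proof.}
Let $(u_1,u_1'),\ldots,(u_r,u_r')$ be the heavy jobs of $X$ in processing order. Put $t_0=0$ and $t_k=t_{k-1}+u_k'-u_k$. The $k$th of these jobs completes no earlier than $\Lambda t_k$, and its due-date is less than $\Lambda(u_k'+1)$. Hence $t_k\le u_k'\le T$, and so $t_{k-1}\le u_k$. As $T-h$ is strictly decreasing in $h$ and positive for $h<T$,
$$
\sum_{k=1}^r\ \sum_{h=u_k}^{u_k'-1}(T-h)\ \le\ \sum_{k=1}^r\ \sum_{h=t_{k-1}}^{t_k-1}(T-h)\ \le\ \frac{T(T+1)}{2}.
$$
If both inequalities are tight, then $u_k=t_{k-1}$ and $u_k'=t_k$ for all $k$, and $t_r=T$. The jobs then form a route in the stated order. Otherwise the left-hand side is at most $T(T+1)/2-1$. Bonuses and light weights contribute at most $m$ per job, so $w(X)\le H-K+nm=H-2m$.
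\qed

\bigskip

We say that a route $v_0,\ldots,v_{L+1}$ {\em misses} level $\ell\in\{1,\ldots,L\}$ in scenario $d$ if $d_\ell\le\Lambda v_\ell$. The light job $\ell$ may still be on-time in this situation, by using time freed by earlier light jobs. The lengths double from stage to stage so that this brings no advantage.

\begin{lemma}\label{lem:miss}
Suppose that a schedule processes the arcs of a route in order, and that they are all on-time in scenario $d$. Then the number of late light jobs is at least the number of stages in which the route misses a level.
\end{lemma}

{\em Proof.}
Let $\ell$ be a missed level of stage $i$. The light jobs $1,\ldots,\ell$ all have due-dates at most $\Lambda v_\ell$, because $d_{\ell'}\le\Lambda\alpha_{\ell'+1}\le\Lambda v_\ell$ for $\ell'<\ell$. The arcs of the route up to and including $(v_{\ell-1},v_\ell)$ have total length $\Lambda v_\ell$. So every on-time job among $1,\ldots,\ell$ precedes this arc. The arc completes by $\Lambda v_\ell+S_{\ell-1}$, and hence these on-time jobs have total length at most $S_{\ell-1}$. It follows that the late jobs among $1,\ldots,\ell$ have total length at least $S_\ell-S_{\ell-1}=2^{i-1}$.

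Let $j_1<j_2<\cdots$ be the late light jobs, and let $D_k$ be the total length of the first $k$ of them. Assign to stage $i$ the least $k$ with $D_k\ge2^{i-1}$. By the previous paragraph this $k$ exists and $j_k\le\ell$. Thus job $j_k$ has length at most $2^{i-1}$, which gives $2^{i-1}\le D_k<2^i$. Different stages are therefore assigned different values of $k$.
\qed

\begin{lemma}\label{lem:gap}
The constructed instance has the following properties.
\begin{enumerate}[(i)]
\item If $\Lang(\Gp)\subseteq\Lang(\Ga)$, then $Z^*\ge2m$.
\item If some $x\in\Lang(\Gp)$ is $\theta$-remote from $\Ga$, then $Z^*\le(1+\theta)m$.
\end{enumerate}
\end{lemma}

{\em Proof.}
(i) Take any schedule $\pi$. The standard schedule of a player's route shows that $V(d^-)\ge H$. If $w(E(\pi))\le H-2m$, then the regret in scenario $d^-$ is already at least $2m$.

Otherwise Lemma \ref{lem:route}, applied to $d^-$, shows that the heavy jobs of $E(\pi)$ form a route $R$, processed in order. An adversary's arc has $p_e>1=d_e^-$, so $R$ is a route of the player. Let it spell $x$. Its nodes on the levels $\langle i,x_i\rangle$ are middle nodes, so it misses these $m$ levels in scenario $d^-$. By Lemma \ref{lem:miss},
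\begin{equation}\label{eq:player}
w(E(\pi))\le H+L-m .
\end{equation}

We claim that $M(\pi)$ contains only light jobs of the form $\langle i,x_i\rangle$. The arcs of $R$ have total length $\Lambda T$, and the last of them completes before $\Lambda(T+1)$. Every other heavy job has length at least $\Lambda$, so it follows all of $R$. It completes at $\Lambda(T+1)$ or later, which is past its interval. Thus $M(\pi)$ contains no heavy job.

Now let $\ell\in M(\pi)$ be a light job. It completes by $d_\ell^+\le\Lambda T$, so some arc of $R$ follows it. Let $v$ be the tail of the first such arc. The heavy jobs preceding $\ell$ have total length $\Lambda v$, and hence $\Lambda v<C(\pi,\ell)<\Lambda(v+1)$. Together with $\Lambda\beta_\ell<C(\pi,\ell)\le\Lambda\alpha_{\ell+1}$, this gives $\beta_\ell\le v<\alpha_{\ell+1}$. So $v$ is the node of $R$ on level $\ell$, and it is not fast. It is therefore marked, which proves the claim.

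By assumption, the adversary also has a route that spells $x$. Consider its standard schedule in scenario $d^\pi$. The arcs of this route and the light jobs outside $M(\pi)$ are on-time, since their due-dates are the upper endpoints. On the levels $\langle i,x_i\rangle$ this route has fast nodes, so the jobs of $M(\pi)$ complete by their lower endpoints and are on-time too. Hence $V(d^\pi)\ge H+m+L$. Lemma \ref{lem:regret} and \eqref{eq:player} give $Z(\pi)\ge2m$.

(ii) Let $\pi$ be the standard schedule of a player's route $v_0,\ldots,v_{L+1}$ that spells $x$. The $m$ light jobs $\ell=\langle i,x_i\rangle$ belong to $M(\pi)$ and satisfy $d_\ell^\pi<\Lambda(v_\ell+1)$. The other light jobs and the arcs of the route belong to $E(\pi)$, so $w(E(\pi))\ge H+L-m$. It remains to show that $V(d^\pi)\le H+L+\theta m$.

Consider any schedule in scenario $d^\pi$. By Lemma \ref{lem:route} we may assume that its on-time heavy jobs form a route $v_0',\ldots,v_{L+1}'$, processed in order. If this is a route of the player, then the on-time weight is at most $H+L$. Otherwise it spells a word $y\in\Lang(\Ga)$. Suppose that $y_i\neq x_i$, and let $\ell=\langle i,x_i\rangle$. Then $v_\ell'$ is slow and $v_\ell$ is middle, so
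$$
d_\ell^\pi<\Lambda(v_\ell+1)\le\Lambda v_\ell' .
$$
The route thus misses a level in at least $(1-\theta)m$ stages. By Lemma \ref{lem:miss}, the on-time weight is at most $H+m+L-(1-\theta)m=H+L+\theta m$.
\qed

\subsection{From Formulas to Word Graphs}

It is easy to build a word graph whose language consists of the assignments that violate a given formula. However, a satisfying assignment may differ from a violating one in a single position. We therefore encode assignments so that each variable can be recovered from a corrupted word, in one pass and with little memory.

Let $k\ge1$, let $\rho$ be a prime with $2k\le\rho\le4k$, and let $\FF$ be the field with $\rho$ elements. We identify a function $f:\FF^e\to\FF$ with the word of its $\rho^e$ values, listed in lexicographic order of the arguments. For $e\ge1$ this word is the concatenation of the blocks $f_t=f(t,\cdot)$, $t\in\FF$. The {\em multilinear extension} of $a:\{0,1\}^k\to\{0,1\}$ is the function $\hat a:\FF^k\to\FF$ that agrees with $a$ on $\{0,1\}^k$ and is affine in each coordinate.

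\begin{lemma}\label{lem:dec}
There is a deterministic algorithm that, given $z\in\{0,1\}^k$, reads an arbitrary word $f:\FF^k\to\FF$ once from left to right and outputs a bit. It uses $O(k^5)$ bits of memory, and time polynomial in $k$ per letter. If $f$ differs from some $\hat a$ in fewer than $\rho^k/4$ positions, then the output is $a(z)$.
\end{lemma}

{\em Proof.}
For $0\le e\le k$, $z\in\{0,1\}^e$ and $c\in\FF$, we define a nonempty set $\mathcal{B}(z,c)$ of words of length $\rho^e$. For $e=0$ it consists of the one-letter word $c$. For $z=(z_1,z')$, a word $f$ belongs to $\mathcal{B}(z,c)$ if there is a slope $\lambda\in\FF$ such that
$$
f_t\in\mathcal{B}\big(z',\,c+\lambda(t-z_1)\big)\quad\text{for all } t\in\FF .
$$
Two properties follow by induction on $e$.
\begin{enumerate}[(a)]
\item A multilinear $f$ belongs to $\mathcal{B}(z,f(z))$. Indeed, each $f_t$ is multilinear, and $t\mapsto f(t,z')$ is an affine function with value $f(z)$ at $z_1$.
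\item If $c\neq c'$, then any word of $\mathcal{B}(z,c)$ differs from any word of $\mathcal{B}(z,c')$ in at least $(\rho-1)^e$ positions. Indeed, the two affine functions of $t$ differ at $z_1$, so they differ for at least $\rho-1$ values of $t$. The induction hypothesis applies to each of these blocks.
\end{enumerate}

Let $\delta(f,z,c)$ be the Hamming distance from $f$ to $\mathcal{B}(z,c)$. The algorithm outputs 1 if $\delta(f,z,1)<\delta(f,z,0)$, and 0 otherwise. Suppose that $f$ differs from $\hat a$ in fewer than $\rho^k/4$ positions. By (a), $\delta(f,z,a(z))<\rho^k/4$. Since $(\rho-1)^k\ge\rho^k(1-k/\rho)\ge\rho^k/2$, property (b) and the triangle inequality give $\delta(f,z,1-a(z))>\rho^k/4$. So the output is $a(z)$.

The distances satisfy
\begin{equation}\label{eq:rec}
\delta(f,z,c)=\min_{\lambda\in\FF}\ \sum_{t\in\FF}\delta\big(f_t,z',c+\lambda(t-z_1)\big).
\end{equation}
For each $e=1,\ldots,k$, the algorithm evaluates \eqref{eq:rec} for the block of length $\rho^e$ that it is currently reading, and for the last $e$ coordinates of $z$. For each pair $(c,\lambda)$ it stores the sum over the sub-blocks completed so far. When the block ends, it takes the $\rho$ minima, passes them to the enclosing block, and resets the sums. Besides $z$ and the current position, it stores $k\rho^2$ integers of value at most $\rho^k$. This takes $O(k^5)$ bits.
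\qed

\bigskip

In what follows a 3-CNF formula has no repeated clauses, so with $N$ variables it has $O(N^3)$ clauses.

\begin{lemma}\label{lem:words}
Let $\varphi$ be a 3-CNF formula with $N$ variables. Let $k,b,r$ be positive integers with $N\le b2^k$, and let $\rho$ be as above. One can construct word graphs $\Gp,\Ga$ of length $m=\rho^{kr}$ over $q=\rho^{br}$ letters, with $\Lang(\Gp)\ne\emptyset$, such that:
\begin{enumerate}[(i)]
\item if $\varphi$ is unsatisfiable, then $\Lang(\Gp)\subseteq\Lang(\Ga)$;
\item if $\varphi$ is satisfiable, then some $x\in\Lang(\Gp)$ is $(3/4)^r$-remote from $\Ga$.
\end{enumerate}
The size of the graphs and the construction time are at most
\begin{equation}\label{eq:time}
2^{O(r(b\log\rho+k^5+\log N))},
\end{equation}
with an absolute constant in the exponent.
\end{lemma}

{\em Proof.}
First let $r=1$. The alphabet is $\FF^b$, so a word of length $\rho^k$ consists of $b$ parallel tracks, each a function $\FF^k\to\FF$. Index the variables by distinct pairs $(h,z)\in\{1,\ldots,b\}\times\{0,1\}^k$. Every word has a {\em decoded assignment}, in which variable $(h,z)$ takes the value that the algorithm of Lemma \ref{lem:dec} outputs for $z$ on track $h$.

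Let $\Gp$ have one vertex for each letter in each layer, and all arcs between consecutive layers. Its language contains all words.

A vertex in layer $i$ of $\Ga$ consists of a clause, a joint memory state of the decoders of its variables that is reachable after $i-1$ letters, and a letter. The letter is the label of the vertex. Arcs lead to all vertices of the next layer that have the same clause and the state obtained by reading this letter. In the last layer we keep only those vertices for which the final outputs of the decoders violate the clause. Then $\Lang(\Ga)$ is the set of words whose decoded assignment violates $\varphi$. Both graphs have at most $N^3\rho^b2^{O(k^5)}$ vertices and can be generated layer by layer.

If $\varphi$ is unsatisfiable, then $\Lang(\Ga)$ contains all words. Otherwise take a satisfying assignment, extend it by zeros to the unused pairs $(h,z)$, and let track $h$ of $x$ be the multilinear extension of the values with first index $h$. A word that agrees with $x$ in more than $3/4$ of the positions does so on every track. By Lemma \ref{lem:dec} it decodes to the satisfying assignment, so it is not in $\Lang(\Ga)$. Thus $x$ is $3/4$-remote from $\Ga$.

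For larger $r$ we use a product. Let $G,G'$ be word graphs of lengths $m,m'$. The graph $G\otimes G'$ has layers $(i,j)$ in lexicographic order. Layer $(i,j)$ consists of the pairs $(g,g')$ with $g$ in layer $i$ of $G$ and $g'$ in layer $j$ of $G'$, labelled by the pair of labels. For $j<m'$, an arc keeps $g$ and moves $g'$ along an arc of $G'$. For $j=m'$, an arc moves $g$ along an arc of $G$ and replaces $g'$ by any vertex in layer 1 of $G'$. The language of $G\otimes G'$ consists of the words
$$
\big((y_i,\,y^{(i)}_j)\big)_{i,j}\qquad\text{with } y\in\Lang(G) \text{ and } y^{(1)},\ldots,y^{(m)}\in\Lang(G').
$$
The product therefore preserves nonemptiness and inclusion of languages.

Suppose that $x$ is $\theta$-remote from $G$ and $x'$ is $\theta'$-remote from $G'$. The word $((x_i,x_j'))_{i,j}$ agrees with the word displayed above at $(i,j)$ only if $x_i=y_i$ and $x_j'=y_j^{(i)}$. The first condition holds for at most $\theta m$ values of $i$. For each of them, the second holds for at most $\theta'm'$ values of $j$. So this word is $\theta\theta'$-remote from $G\otimes G'$.

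The $r$th powers of the two graphs constructed for $r=1$ now satisfy (i) and (ii). The numbers of vertices multiply under the product, which gives \eqref{eq:time}.
\qed

\subsection{Hardness of Approximation}

ETH \cite{ip} states that there is $\eta>0$ such that satisfiability of 3-CNF formulas with $N$ variables cannot be decided in time $O(2^{\eta N})$. An algorithm is {\em quasi-polynomial} if it runs in time $2^{(\log s)^{O(1)}}$ on inputs of size $s$. All algorithms here are deterministic.

\begin{theorem}\label{thm:main}
The following hold for \textsc{i-$d_j$ mmr} $1||\sum w_jU_j$.
\begin{enumerate}[(a)]
\item Assume ETH, and fix $\varepsilon\in(0,1)$. No polynomial time algorithm has ratio $2-\varepsilon$, even on instances in which all processing times, weights and interval endpoints are at most $n^5$.
\item Assume that some problem in NP has no quasi-polynomial algorithm, and fix $\gamma\in(0,1)$. No quasi-polynomial algorithm has ratio $2-2^{-(\log n)^{1-\gamma}}$, even on instances with weights at most $n^5$ (and times encoded in binary).
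\end{enumerate}
\end{theorem}

{\em Proof.}
Given a formula $\varphi$ with $N$ variables, apply Lemma \ref{lem:words} and then the construction of Section \ref{sec:gadget}. Put $\theta=(3/4)^r$. Both $n$ and the construction time obey a bound of the form \eqref{eq:time}. By \eqref{eq:size} and $m\le n$, the binary size of the instance is polynomial in $n$.

By Lemma \ref{lem:gap}, $Z^*\ge2m$ if $\varphi$ is unsatisfiable, and $Z^*\le(1+\theta)m$ otherwise. Since $(2-2\theta)(1+\theta)<2$, an algorithm with ratio at most $2-2\theta$ returns a schedule with $Z(\pi)<2m$ exactly when $\varphi$ is satisfiable. By Lemma \ref{lem:regret}, this condition can be tested in time polynomial in $n$. It remains to choose $k$, $b$ and $r$. We may assume that $N$ is sufficiently large.

(a) Suppose that such an algorithm exists, and fix $r$ with $2\theta\le\varepsilon$. Let $k$ be a constant, and put $b=\lceil N/2^k\rceil$. Then $m=\rho^{kr}$ is a constant, while $n\ge q=\rho^{br}$ grows with $N$. By \eqref{eq:size}, all numbers are at most $n^5$ for large $N$. We thus decide satisfiability in time
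$$
2^{c\,(N2^{-k}\log(4k)+k^5+\log N)},
$$
where $c$ depends on $r$ and on the algorithm, but not on $k$. For any $\eta>0$ we can choose $k$ with $c\,2^{-k}\log(4k)<\eta$. The time is then $O(2^{\eta N})$, contrary to ETH.

(b) Put $b=1$, $k=\lceil\log N\rceil$ and $r=k^{c}$, where $c=\lceil5/\gamma\rceil$. The bound \eqref{eq:time} becomes $2^{O(k^{c+5})}$, which is quasi-polynomial in $N$. As $n\ge m$ grows with $N$, the weights are at most $n^5$ for large $N$. Since $(c+5)(1-\gamma)<c$, we have $(\log n)^{1-\gamma}=o(r)$. Hence $2^{-(\log n)^{1-\gamma}}\ge2\theta$ for large $N$. A quasi-polynomial algorithm with the stated ratio would therefore decide satisfiability, and so every problem in NP, in quasi-polynomial time.
\qed

\bigskip

On both classes of instances in Theorem \ref{thm:main}, Algorithm B runs in polynomial time, so the constant 2 is exact. Part (a) also excludes pseudo-polynomial algorithms with a constant ratio below 2.

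\section{Lower Bound for Unit-Weight Case}\label{sec:unit}

With unit weights, the nominal problem is solved by Moore's algorithm \cite{moore} for arbitrary processing times. One might hope to combine it with the ordering rule for late jobs used in Algorithm A of \cite{drwal}. We show that no exact polynomial algorithm can be obtained in this or any other way, unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:unit}
With times encoded in binary, \textsc{i-$d_j$ mmr} $1||\sum U_j$ is NP-hard.
\end{theorem}

{\em Proof.}
We reduce from \textsc{subset sum} \cite{karp}, which asks whether some of the positive integers $a_1,\ldots,a_N$ sum to a positive integer $B$. After doubling all numbers we may assume $a_i\ge2$. Let $A=\sum_i a_i$. We create $n=N+4$ jobs:
\begin{itemize}
\item two {\em short} jobs of length 1, with lower endpoint 2;
\item $N$ {\em items} of lengths $a_1,\ldots,a_N$, with lower endpoint 1;
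\item a job $x$ with $p_x=B+1$ and interval $[1,2B]$;
\item a job $y$ with $p_y=A+B+1$ and lower endpoint $2+B+p_y$.
\end{itemize}
Every job except $x$ has upper endpoint $P$, the total length of all jobs. Only the short jobs and $y$ can belong to $E(\pi)$. We show that $Z^*\le n-4$ exactly when some set of items has total length $B$.

Let $I$ be such a set. Let $\pi$ process the short jobs, then $I$, then $y$, and then the rest. We have $|E(\pi)|=3$. In scenario $d^\pi$ the items of $I$ have due-dates at most $B+1$, so all jobs of $I\cup\{x\}$ have due-dates at most $2B$. Their total length is $2B+1$, so one of them is late in any schedule. Hence $V(d^\pi)\le n-1$ and $Z(\pi)\le n-4$.

Conversely, let $Z(\pi)\le n-4$, and let $f$ be the first job of $\pi$. Move $f$ and $x$ to the end. Every other job $j$ completes at least one unit earlier, and so meets its due-date $d_j^\pi\in\{C(\pi,j)-1,P\}$. Thus $V(d^\pi)\ge n-2$.

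If $f\notin E(\pi)$, then $f$ is not short and has length at least 2. In that case no short job belongs to $E(\pi)$, and $Z(\pi)\ge n-3$, a contradiction. So $f\in E(\pi)$. Its due-date is $d_f^\pi=P$, and the same modified schedule shows that $V(d^\pi)\ge n-1$. It follows that $|E(\pi)|=3$ and $V(d^\pi)=n-1$.

Therefore $\pi$ begins with the two short jobs, followed by a set $I$ of total length at most $B$, and then by $y$. The set $I$ consists of items, since $p_x>B$. Job $x$ follows $y$ and completes after $2B$, so $d_x^\pi=2B$.

Suppose that the length of $I$ is less than $B$. Process $I$ in the order of $\pi$, then $x$, then the remaining items, and finally $y$ and the short jobs. The items of $I$ complete two units earlier than in $\pi$, and $x$ completes by $2B$. The remaining items complete by $A+B+1=p_y$, which is earlier than in $\pi$. The last three jobs have due-date $P$. So all jobs are on-time under $d^\pi$, contrary to $V(d^\pi)=n-1$. The length of $I$ is therefore exactly $B$.
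\qed

\section{Conclusions}\label{sec:concl}

We have determined the best constant approximation ratio for min-max regret scheduling with interval due-dates, arbitrary processing times and polynomially bounded weights. Adjusting the LB heuristic by one job gives ratio 2. No smaller constant is attainable in polynomial time, unless NP has quasi-polynomial algorithms. Under ETH this remains true when all data are polynomially bounded. Throughout, the nominal problem and the adversary's problem are polynomial, so the difficulty lies entirely in the player's choice.

Two questions are left open. Our gap reductions have superpolynomial size, and we have not shown that ratio $2-\varepsilon$ is excluded by $\mathrm{P}\neq\mathrm{NP}$ alone. They also need unequal weights to enforce routes. For unit weights and arbitrary processing times, Theorems \ref{thm:alg} and \ref{thm:unit} give ratio 2 and NP-hardness in the ordinary sense, which leaves room for an approximation scheme.

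\begin{table}[ht!]
\caption{Main notation.}\label{tab:0}
\centering
\begin{tabular}{|c|l|}
\hline
symbol & meaning \\
\hline
$P$, $W$ & total length and total weight of the jobs \\
$C(\pi,j)$ & time at which $\pi$ completes job $j$ \\
$V(d)$ & largest on-time weight under due-dates $d$ \\
$E(\pi)$ & jobs with $C(\pi,j)\le d_j^-$ \\
$M(\pi)$ & jobs with $d_j^-<C(\pi,j)\le d_j^+$ \\
$d^\pi$ & worst-case scenario for $\pi$ \\
$Z(\pi)$, $Z^*$ & maximum regret and its optimal value \\
$\Gp$, $\Ga$ & word graphs of the player and the adversary \\
$m$, $q$ & word length and alphabet size \\
$L$, $T$ & number of light jobs, and the sink node \\
$S_\ell$, $\Lambda$ & length of light jobs $1,\ldots,\ell$, and $S_L+1$ \\
$H$ & weight of a route of the player \\
\hline
\end{tabular}
\end{table}

\end{document}
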